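\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{When Can One Function Be Faithful to All Players?\\
A Differential Characterization of Ordinal Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact potential games can be recognized from the cross-derivatives of
their payoffs. Whether ordinal potential games admit a similar test was
left open by Monderer and Shapley in 1996. We answer the question for
analytic games with single-peaked payoffs and non-degenerate interaction,
for any number of players and all strategy dimensions. If every strategy
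has at least three coordinates, an ordinal potential exists if and only
if the cross-derivatives, restricted to the directions in which the
players are indifferent, are symmetric up to positive weights at each
profile. If the smallest dimension is two, the same condition together
with one third-order identity is necessary and sufficient. No regularity
of the potential is assumed. If some player has a scalar strategy, no
test on derivatives of any finite order exists. We also show that for
payoffs that are only smooth, derivatives can decide local existence but
cannot decide global existence.
\end{abstract}

\section{Introduction}

An \emph{ordinal potential} of a game is a single function that rises or
falls under a unilateral deviation exactly when the deviator's payoff
does. Its maximizers are equilibria, and it rules out cycles of improving
moves. Monderer and Shapley \cite{MS} showed that a smooth game on
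intervals has a \emph{weighted} potential if and only if there are
constants $w_i>0$ with
\begin{equation}\label{eq:MS}
w_i\frac{\partial^2u_i}{\partial x_i\partial x_j}
=w_j\frac{\partial^2u_j}{\partial x_i\partial x_j}
\qquad\text{for all players }i,j.
\end{equation}
They remarked that they knew of no analogous characterization of
differentiable ordinal potential games. The problem is restated as open
in \cite{Ewerhart}, where strategies may be vectors.

Our starting point comes from explainable machine learning. Potyka, Yin
and Toni \cite{PYT} call feature scores \emph{qualitatively faithful} to
a classifier if they correctly predict whether changing one feature
raises or lowers the output. They show that this ordinal requirement
forces the scores to be aligned with the gradient, and they separate its
local version from its global one. An ordinal potential poses the inverse
problem. The players take the role of the features, their marginal
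payoffs are the scores, and the function is unknown.

Alignment suggests that the gradient of a potential consists of the
players' own gradients, each multiplied by a weight that varies with the
profile. Equating mixed derivatives then gives a version of
\eqref{eq:MS} that contains the unknown derivatives of the weights. These
terms disappear in directions in which both players are indifferent. Two
conditions remain:
\begin{description}
\item[Tangential Symmetry:] At each profile, \eqref{eq:MS} holds along
the indifference directions for some positive weights.
\item[Integrability:] With the weights thus determined, the field of
weighted gradients satisfies the Frobenius condition.
\end{description}

We work with \emph{regular} games, in which payoffs are single-peaked in
the player's own strategy and the cross-derivatives have enough rank
along some connected graph of players (Definition~\ref{def:regular}). For
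regular analytic games, Propositions~\ref{prop:main} and
\ref{prop:scalar} give the following answer.
\begin{center}
\begin{tabular}{cl}
\toprule
Smallest dimension & An ordinal potential exists if and only if\\
\midrule
$\geq3$ & tangential symmetry holds (a test of order two)\\
$2$ & both conditions hold (a test of order three)\\
$1$ & (no test of finite order exists)\\
\bottomrule
\end{tabular}
\end{center}
For smooth payoffs we obtain a local characterization
(Proposition~\ref{prop:local}) and show that it cannot be made global
(Proposition~\ref{prop:smooth}).

\section{Related Work}

Earlier results on recognizing ordinal potential games are of three kinds.
\begin{enumerate}
\item \emph{Order-theoretic characterizations.} Voorneveld and Norde
\cite{VN} characterize these games by the absence of weak improvement
cycles of every length, together with an order condition on the set of
profiles.
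\item \emph{Necessary conditions.} The closest work is that of Ewerhart
\cite{Ewerhart}. He obtains conditions on cross-derivatives at profiles
where at least two first-order conditions hold, relates them to
\eqref{eq:MS}, and identifies two classes of economic games in which they
suffice.
\item \emph{Sufficient conditions.} Arefizadeh, Nedi\'c and Dasarathy
\cite{AND} give such conditions for strongly and strictly convex costs.
\end{enumerate}
Our conditions are both necessary and sufficient. In contrast to those of
\cite{Ewerhart}, they concern the profiles where \emph{no} first-order
condition holds. Gradient alignment itself is known in game theory: it
underlies the locally ordinal potential games of \cite{BBF}, and it
appears for vector strategies in \cite{Barakat}.

Several of our techniques are borrowed. Small cycles are combined with a
positivity argument in \cite{Ewerhart}. The link between the Frobenius
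condition and preference cycles is classical for a single consumer
\cite{Debreu,HR}. Proposition~\ref{prop:auto} uses a standard type of
argument from the theory of Pfaffian systems \cite{BCG}. Our potential is
built like Geroch's volume time function \cite{Geroch}.

\section{Preliminaries}

There are $n\geq2$ players. Player $i$ chooses $x_i$ from a non-empty
open convex set $X_i\subseteq\R^{d_i}$. We let $X=\prod_iX_i$ and
$N=\sum_id_i$. The payoffs $u_i:X\to\R$ are smooth ($C^\infty$)
throughout, and the game is \emph{analytic} if they are real-analytic.

A function $P:X\to\R$ is an \emph{ordinal potential} if $P(y)-P(x)$ and
$u_i(y)-u_i(x)$ have the same sign whenever $x_{-i}=y_{-i}$. An
\emph{improvement cycle} is a non-empty finite sequence of unilateral
moves that returns to its start and in which every move strictly raises
the mover's payoff. A game with an ordinal potential has no such cycle.

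We write $g_i=\nabla_{x_i}u_i$, and $A_{ij}$ for the $d_i\times d_j$
Jacobian of $g_i$ with respect to $x_j$.

\begin{definition}[Regular Game]\label{def:regular}
A game is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Every function $u_i(\cdot,x_{-i})$ has exactly one critical
point, and $A_{ii}$ is negative definite there. Its upper level sets, at
the values that it attains, are compact.
\item[(R2)] There is a connected graph $G$ on the players such that, for
every edge $\{i,j\}$, both $A_{ij}$ and $A_{ji}$ have rank at least
$\min\{3,d_i,d_j\}$ on $X$.
\end{enumerate}
\end{definition}
For instance, (R1) holds when $X_i=\R^{d_i}$ and $u_i$ is strongly
concave in $x_i$. For scalar strategies, (R2) asks for non-zero
cross-derivatives along $G$. Nothing is assumed about the existence or
the number of equilibria.

We call the level sets of $u_i(\cdot,x_{-i})$ \emph{indifference sets}.
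Under (R1), the critical point is the maximizer, and by Morse theory every
other indifference set is a sphere of dimension $d_i-1$. In particular,
indifference sets are connected if $d_i\geq2$. We let
\[
Z=\{x: g_i(x)=0\text{ for all }i\},\qquad
\Omega=\{x: g_i(x)\neq0\text{ for all }i\}.
\]
Under (R1), $Z$ is the set of equilibria. Each set $\{g_i=0\}$ is then a
closed submanifold of codimension $d_i$, so $\Omega$ is open and dense.

For a family of vector fields on $X$, let $L(x)$ be the span at $x$ of the
fields and all their iterated brackets. The \emph{orbit} of $x$ is the set
reached from $x$ by composing their flows, in either direction of time. We
use three classical theorems.
\begin{description}
\item[Orbit theorem \cite{Nagano,Sussmann}.] If the fields are analytic,
each orbit is a connected immersed analytic submanifold whose tangent
space at each of its points $y$ is $L(y)$.
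\item[Krener's lemma \cite{Krener}.] If $L(x)=\R^N$, the family contains
fields $V_1,\dots,V_N$ such that
$t\mapsto e^{t_NV_N}\circ\dots\circ e^{t_1V_1}(x)$ has an invertible
derivative at some $t\in\R^N$.
\item[Haefliger's theorem \cite{Haefliger}.] An analytic foliation of
codimension one on a simply connected manifold, compact or not, has no
closed transversal.
\end{description}

\section{Tangential Symmetry}

\subsection{Symmetry and Integrability}

At $x\in\Omega$, the indifference directions of player $i$ form the
hyperplane $T_i=g_i^\perp\subset\R^{d_i}$, which we also view as a
subspace of $\R^N$. For $i\neq j$ we define the bilinear form
\[
\beta_{ij}(a,b)=a^\top A_{ij}b\qquad(a\in T_i,\ b\in T_j).
\]
Let $\Omega^*\subseteq\Omega$ be the open set of profiles at which the
pairs $\{i,j\}$ with $\beta_{ij}\neq0$ and $\beta_{ji}\neq0$ form a
connected graph. We write $\omega_i$ for the one-form $g_i\cdot dx_i$.

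\begin{definition}[Tangential Symmetry]
A game is \emph{tangentially symmetric} if for each $x\in\Omega^*$ there
are $w_1,\dots,w_n>0$ such that
\begin{equation}\label{eq:S}
w_i\,\beta_{ij}(a,b)=w_j\,\beta_{ji}(b,a)
\qquad\text{for all }i\neq j,\ a\in T_i,\ b\in T_j.
\end{equation}
\end{definition}
The ratios of the weights can be read off from \eqref{eq:S} along a
spanning tree. After normalizing by $\sum_iw_i=1$, the weights are
therefore unique and smooth on $\Omega^*$. They are explicit functions of
first and second derivatives of the payoffs.

\begin{definition}[Integrability]
A tangentially symmetric game is \emph{integrable} if the form
$\theta=\sum_iw_i\omega_i$ satisfies $\theta\wedge d\theta=0$ on
$\Omega^*$.
\end{definition}

\begin{example}
Let $X_1=X_2=\R^d$ with $d\geq4$, $u_2=-|x_1-x_2|^2$ and
$u_1=e^{h(x_2)}u_2$. This game is regular and has the ordinal potential
$u_2$. It is tangentially symmetric with $w_2/w_1=e^{h(x_2)}$. Since the
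weights are unique, it has no weighted potential unless $h$ is constant.
\end{example}

Restriction to two hyperplanes lowers the rank of a bilinear form by at
most two. Hence $\Omega^*=\Omega$ in a regular game with all $d_i\geq3$.
At most profiles we can do better.

\begin{proposition}\label{prop:rank}
In a regular analytic game, let $\{i,j\}$ be an edge of $G$ and let
$r=\min\{3,d_i,d_j\}$. Then $\rank\beta_{ij}\geq r-1$ on an open dense
subset of $\Omega$. In particular, $\Omega^*$ is dense in $X$ if all
$d_i\geq2$.
\end{proposition}
\begin{proof}
For non-zero vectors $v,h$, the rank of $a^\top Ab$ on
$v^\perp\times h^\perp$ is the dimension of $A(h^\perp)$ modulo $\R v$. It
is lower semicontinuous in $(A,v,h)$. Moreover, $\beta_{ij}$ has the same
rank as the analytic matrix $\Pi_iA_{ij}\Pi_j$, where
$\Pi_i=|g_i|^2I-g_ig_i^\top$. So it suffices to find one profile with
$g_i,g_j\neq0$ at which this rank is at least $r-1$.

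Suppose first that $g_i=0\neq g_j$ at some profile. There,
$A_{ij}(g_j^\perp)$ contains a subspace $W$ of dimension $r-1<d_i$. Choose
$v\notin W$ and add $tA_{ii}^{-1}v$ to $x_i$. As $t\to0$ we have
$g_i/t\to v$, so the rank is at least $r-1$ for small $t\neq0$.

Otherwise $g_j$ vanishes on the manifold $\{g_i=0\}$. At a point of this
manifold, $\ker Dg_i\subseteq\ker Dg_j$. Thus $A_{ij}b=0$ implies
$A_{jj}b=0$, and $A_{ij}$ is injective. Add $tb$ to $x_j$, where $b\neq0$.
Then $g_i/t\to A_{ij}b$ and $g_j/t\to A_{jj}b$. Since $A_{jj}$ is negative
definite, $b\notin(A_{jj}b)^\perp$. The rank in the limit is therefore
$d_j-1\geq r-1$.
\end{proof}

\subsection{Necessity of the Conditions}

A potential need not be differentiable, or even continuous. We therefore
derive both conditions from the absence of cycles.

\begin{proposition}\label{prop:short}
If \eqref{eq:S} has no positive solution at $x\in\Omega^*$, then every
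neighbourhood of $x$ contains an improvement cycle with at most $4n$ moves.
\end{proposition}
\begin{proof}
Let $V\subseteq\R^n$ be spanned by the vectors
$-\beta_{ij}(a,b)e_i+\beta_{ji}(b,a)e_j$, so that the solutions of
\eqref{eq:S} form $V^\perp$. Since $x\in\Omega^*$, a non-zero non-negative
solution would be positive. Thus there is none, and by Gordan's theorem of
the alternative $V$ contains a vector $c$ with all $c_i>0$. Absorbing
coefficients into $a$, we write $c$ as a sum of at most $n$ spanning
vectors. For each of them in turn, traverse the rectangle
\[
x\to x+\epsilon a\to x+\epsilon a+\epsilon b\to x+\epsilon b\to x.
\]
Because $a\in T_i$ and $b\in T_j$, each move changes the mover's payoff by
$\gamma\epsilon^2+O(\epsilon^3)$ for some coefficient $\gamma$. In one
rectangle, the two coefficients of $i$ sum to $-\beta_{ij}(a,b)$ and those
of $j$ sum to $\beta_{ji}(b,a)$. Over the whole path, the coefficients
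$\gamma_1,\dots,\gamma_m$ of player $i$ therefore sum to $c_i$.

Now shift the strategy that $i$ holds between her $\ell$-th move and her
next one by $\epsilon^2s_\ell\,g_i(x)/|g_i(x)|^2$, reading indices
cyclically. This replaces $\gamma_\ell$ by
$\gamma_\ell+s_\ell-s_{\ell-1}$. It changes the gain from another player's
move by only $O(\epsilon^3)$, since that move has length $O(\epsilon)$.
Choose the $s_\ell$ so that all new coefficients equal $c_i/m$. Doing so
for every player gives an improvement cycle for small $\epsilon$.
\end{proof}

On $\Omega$, let $D=\bigoplus_iT_i$ be the common kernel of
$\omega_1,\dots,\omega_n$. For $a\in T_i$ and $b\in T_j$ with $i\neq j$,
differentiation gives
\begin{equation}\label{eq:domega}
d\omega_i(a,b)=-\beta_{ij}(a,b),\quad
d\omega_j(a,b)=\beta_{ji}(b,a),\quad
d\omega_k(a,b)=0\ \ (k\neq i,j).
\end{equation}
Every $d\omega_k$ vanishes on $T_i\times T_i$, because Hessians are
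symmetric. So \eqref{eq:S} says precisely that $d\theta$ vanishes on $D$.

From now on, $L$ and the orbits refer to the \emph{indifference fields}
\[
g_i^p\,\frac{\partial}{\partial x_i^q}
-g_i^q\,\frac{\partial}{\partial x_i^p}
\qquad(1\leq i\leq n,\ 1\leq p<q\leq d_i),
\]
where superscripts denote coordinates. The fields of player $i$ preserve
$u_i$. They span $g_i^\perp$ where $g_i\neq0$ and vanish where $g_i=0$.

\begin{proposition}\label{prop:span}
On an open subset of $\Omega^*$ where \eqref{eq:S} holds with positive
weights, the indifference fields and their first brackets span
$\ker\theta$.
\end{proposition}
\begin{proof}
For sections $a,b$ of $D$, we have $\omega_k([a,b])=-d\omega_k(a,b)$.
By \eqref{eq:S} and \eqref{eq:domega}, these brackets lie in $\ker\theta$.
Identify $\R^N/D$ with $\R^n$ through the $\omega_k$. Each pair with
$\beta_{ij}\neq0$ gives a bracket whose image has support exactly
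$\{i,j\}$. The pairs of a spanning tree thus give $n-1$ independent
vectors, and $n-1$ is the dimension of $(\ker\theta)/D$.
\end{proof}

\begin{proposition}\label{prop:frob}
A tangentially symmetric game that is not integrable has an improvement
cycle.
\end{proposition}
\begin{proof}
Let $\theta\wedge d\theta\neq0$ at $x\in\Omega^*$. Take a local frame of
$\ker\theta$ as in Proposition~\ref{prop:span}. The bracket of two of its
members lies outside $\ker\theta$ at $x$, so $L(x)=\R^N$. Take the
composition of flows in Krener's lemma, with invertible derivative at
$t^*$. Append the flows in reverse order with the fixed times
$-t_N^*,\dots,-t_1^*$. The resulting map sends $t^*$ to $x$ and has an
invertible derivative there.

After each of the $2N$ flows, let the player who has just moved follow her
own gradient flow for time $\delta$. By the implicit function theorem, for
small $\delta>0$ we can adjust $t$ so that the endpoint is still $x$. Each
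of the $2N$ stages is a unilateral move. It leaves the profile unchanged
if the mover's gradient is zero, and it is a strict improvement otherwise.
The first stage is strict because $x\in\Omega$.
\end{proof}

\begin{example}\label{ex:two}
Let $X_1=X_2=\R^2$, $z=x_1-x_2$, $u_1=-|z|^2$ and $u_2=-z^\top Sz$, where
$S=\operatorname{diag}(1,4)$. This game is regular. If $J$ is a quarter
turn, then $a=Jz$ spans $T_1$ and $b=JSz$ spans $T_2$. We find
$\beta_{12}(a,b)=2z^\top Sz>0$ and $\beta_{21}(b,a)=8|z|^2>0$, so the game
is tangentially symmetric. However, start from $x_1=(3,0)$ and
$x_2=(0,0)$, and make the moves
\[
x_1\to(0,2),\quad x_2\to(3,2),\quad x_1\to(3,0),\quad x_2\to(0,0).
\]
Player 1 improves twice from $-9$ to $-4$, and player 2 twice from $-16$
to $-9$. In dimension two, tangential symmetry alone is not sufficient.
\end{example}

\subsection{Symmetry and Local Potentials}

In Example~\ref{ex:two}, the forms $\beta_{ij}$ have rank one. From rank
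two onwards, the third-order condition follows from the second-order one.

\begin{proposition}\label{prop:auto}
Suppose that \eqref{eq:S} holds with positive weights on an open set
$U\subseteq\Omega^*$, and that $\rank\beta_{ij}\geq2$ on $U$ along the
edges of a connected graph. Then $\theta\wedge d\theta=0$ on $U$.
\end{proposition}
\begin{proof}
Let $\theta_i=w_i\omega_i$. Since $d\theta$ vanishes on $D$, locally
$d\theta=\sum_i\alpha_i\wedge\theta_i$ for smooth one-forms $\alpha_i$.
Applying $d$ gives $\sum_i\alpha_i\wedge d\theta_i=0$ on $D$. By
\eqref{eq:domega}, $d\theta_i|_D=\sum_{j\neq i}\sigma_{ij}$, where
$\sigma_{ij}\in T_i^*\wedge T_j^*$ represents $-w_i\beta_{ij}$. By
\eqref{eq:S}, $\sigma_{ji}=-\sigma_{ij}$. With
$\alpha_{ij}=\alpha_i-\alpha_j$, we obtain
$\sum_{i<j}\alpha_{ij}\wedge\sigma_{ij}=0$ on $D$. Write $\alpha_{ij}^k$
for the restriction of $\alpha_{ij}$ to $T_k$. Splitting the identity
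according to $D=\bigoplus_kT_k$ gives, for distinct $i,j,k$,
\begin{gather}
\alpha_{ij}^i\wedge\sigma_{ij}=0,\label{eq:iij}\\
\alpha_{ij}^k\wedge\sigma_{ij}+\alpha_{jk}^i\wedge\sigma_{jk}
+\alpha_{ik}^j\wedge\sigma_{ik}=0.\label{eq:ijk}
\end{gather}

Let $\{i,j\}$ be an edge. As $\beta_{ij}$ has rank at least two,
$\xi\wedge\sigma_{ij}\neq0$ for every non-zero $\xi$ in $T_i^*$ or in
$T_j^*$. So \eqref{eq:iij} gives $\alpha_{ij}^i=\alpha_{ij}^j=0$. For a
third player $k$, we can therefore put
$\xi=\alpha_{jk}^i=\alpha_{ik}^i$ and $\zeta=\alpha_{ik}^j=\alpha_{jk}^j$.
By \eqref{eq:iij}, $\xi\wedge\sigma_{ik}=\zeta\wedge\sigma_{jk}=0$.
Wedging \eqref{eq:ijk} with $\xi$ and with $\zeta$ now gives
\[
\alpha_{ij}^k\wedge\xi\wedge\sigma_{ij}
=\alpha_{ij}^k\wedge\zeta\wedge\sigma_{ij}=0.
\]
If $\xi$ or $\zeta$ is non-zero, this forces $\alpha_{ij}^k=0$. If both
are zero, \eqref{eq:ijk} does so directly. By connectedness, all
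$\alpha_i$ have the same restriction $\alpha$ to $D$.

For sections $a$ of $D$ and $v$ of $\ker\theta$, it follows that
$d\theta(a,v)=\alpha(a)\theta(v)=0$, so $[a,v]$ is a section of
$\ker\theta$. By the Jacobi identity, so is $[[a,b],v]$ for all sections
$a,b$ of $D$. Proposition~\ref{prop:span} shows that $\ker\theta$ is
involutive.
\end{proof}

\begin{proposition}\label{prop:local}
In a smooth game, suppose that $\beta_{ij}$ and $\beta_{ji}$ have rank at
least two at $x\in\Omega$ along the edges of a connected graph. The game
has an ordinal potential on some product neighbourhood of $x$ if and only
if \eqref{eq:S} has a positive solution at every profile near $x$. The
potential can then be chosen smooth.
\end{proposition}
\begin{proof}
Necessity follows from Proposition~\ref{prop:short}. Conversely,
Proposition~\ref{prop:auto} and the Frobenius theorem give a smooth $P$
near $x$ such that $dP$ is a positive multiple of $\theta$. For each $i$,
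complete $(u_i,x_{-i})$ to coordinates on a cube around $x$. There, $P$
depends only on $(u_i,x_{-i})$ and has a positive derivative in $u_i$. So
$P$ is an ordinal potential on any product neighbourhood inside all these
cubes.
\end{proof}

\subsection{Summary}

Both conditions are necessary for an ordinal potential. Together they
define a foliation of $\Omega^*$ whose leaves are the candidate level
sets. Two obstacles remain: the foliation is not yet defined outside
$\Omega^*$, and its leaves might not admit a consistent order.

\section{Global Potentials}

In this section, the game is regular and analytic, and all $d_i\geq2$.
Thus $\rank A_{ij}\geq2$ along the edges of $G$.

\subsection{Extending the Weights}

We first show that a weight cannot degenerate to zero.

\begin{proposition}\label{prop:positive}
Let $\theta=\sum_kw_k\omega_k$ with smooth $w_k\geq0$ near $x\in X$.
Suppose that $\theta\neq0$ and $\theta\wedge d\theta=0$ at $x$. Then all
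$w_k(x)$ are positive.
\end{proposition}
\begin{proof}
Otherwise $w_i(x)>0=w_j(x)$ for some edge $\{i,j\}$. As $w_j\geq0$, we
also have $dw_j(x)=0$. Let $a\in\R^{d_i}$ be orthogonal to $g_i(x)$ and
let $b\in\R^{d_j}$ be arbitrary. Both lie in $\ker\theta(x)$, so at $x$
\[
0=d\theta(a,b)=\partial_a(w_j\,g_j\cdot b)-\partial_b(w_i\,g_i\cdot a)
=-w_i\,a^\top A_{ij}b.
\]
Hence $\rank A_{ij}\leq1$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:extend}
If the game is tangentially symmetric and integrable, then $L$ is an
analytic involutive hyperplane field on $X\setminus Z$. The weights extend
to smooth positive functions on $X\setminus Z$, and $L=\ker\theta$ there.
\end{proposition}
\begin{proof}
On $\Omega^*$ we have $L=\ker\theta$, by integrability and
Proposition~\ref{prop:span}. Recall that $\Omega^*$ is dense by
Proposition~\ref{prop:rank}.

\emph{Step 1: along an edge, $\beta_{ij}$ and $\beta_{ji}$ vanish at the
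same points of $\Omega$.} Suppose $\beta_{ji}\neq0$ at $x\in\Omega$.
Choose local sections $a,b$ of $T_i,T_j$ with $\beta_{ji}(b,a)\neq0$ near
$x$, and let $\lambda=\beta_{ij}(a,b)/\beta_{ji}(b,a)$. On $\Omega^*$ we
have $\lambda=w_j/w_i>0$. When the other players' strategies are held
fixed, $\omega_i+\lambda\omega_j$ is there a multiple of the restriction
of $\theta$, so it satisfies the Frobenius condition. By continuity, this
condition and $\lambda\geq0$ hold everywhere near $x$.
Proposition~\ref{prop:positive}, applied to the two-player game between
$i$ and $j$, gives $\lambda(x)>0$. So $\beta_{ij}\neq0$ at $x$.

\emph{Step 2: the orbit $O$ of any $x\notin Z$ meets $\Omega^*$.} Let
$\{i,j\}$ be an edge, and suppose that $g_j\neq0$ at some point of $O$. If
$g_i$ vanished on all of $O$, differentiating at that point would give
$A_{ij}(g_j^\perp)=0$, contrary to $\rank A_{ij}\geq2$. Since $G$ is
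connected, no $g_i$ vanishes identically on $O$. Since $O$ is a connected
analytic manifold, $O\cap\Omega$ is open and dense in $O$.

Next we show that, for each edge, $\beta_{ij}$ and $\beta_{ji}$ do not
both vanish on all of $O\cap\Omega$. This is clear if $d_i,d_j\geq3$. So
let $d_j=2$ and suppose that both vanish. Fix $y\in O\cap\Omega$, a vector
$b$ spanning $T_j(y)$, and the indifference set $S\subseteq O$ of player
$i$ through $y$. Near $y$, the derivative $A_{ji}a$ of $g_j$ along $S$ is
parallel to $g_j$, because $\beta_{ji}=0$. Hence $T_j=\R b$ on $S$ near
$y$. Consider
\[
f(x_i)=b\cdot\nabla_{x_j}u_i(x_i,y_{-i}),
\qquad\text{for which }\nabla f=A_{ij}b.
\]
Because $\beta_{ij}=0$, $f$ is constant on $S$ near $y$. By analyticity it
is constant on all of $S$. As $S$ bounds a compact set with non-empty
interior, $f$ has a critical point. There $A_{ij}b=0$, contrary to
$\rank A_{ij}=2=d_j$.

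By Step 1 and the analyticity of $\Pi_iA_{ij}\Pi_j$, both forms are
non-zero on an open dense subset of $O$. Intersecting these subsets over
the edges of $G$ proves the claim.

By the orbit theorem, $\dim L$ is constant along orbits. Hence
$\dim L=N-1$ on $X\setminus Z$. The field $L$ is analytic and involutive
by its definition.

\emph{Step 3: the weights.} Near any point of $X\setminus Z$, write
$L=\ker\sum_i\vartheta_i\cdot dx_i$ with smooth vectors $\vartheta_i$.
This form annihilates the indifference fields, so
$\vartheta_i^pg_i^q=\vartheta_i^qg_i^p$. We claim that
$\vartheta_i=w_ig_i$ with $w_i$ smooth. This is clear where $g_i\neq0$.
Near a zero of $g_i$, the components of $g_i$ are part of a coordinate
system, by (R1). The function $\vartheta_i^1$ vanishes on
$\{g_i^1=0\neq g_i^2\}$ and hence on $\{g_i^1=0\}$. So
$w_i=\vartheta_i^1/g_i^1$ extends smoothly, and $\vartheta_i=w_ig_i$ by
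continuity.

On $\Omega^*$ all products $w_iw_k$ are positive, so they are non-negative
everywhere. The $w_i$ do not vanish simultaneously. After shrinking the
neighbourhood and changing the overall sign if necessary, all $w_i\geq0$.
Proposition~\ref{prop:positive} makes them positive. Once normalized by
$\sum_iw_i=1$, they agree with the original weights on the dense set
$\Omega^*$, so these local extensions fit together.
\end{proof}

\subsection{Ordering the Leaves}

We call a piecewise smooth path $\gamma$ in $X\setminus Z$ \emph{positive}
if $\theta(\gamma')>0$ on each of its closed smooth pieces.

\begin{proposition}\label{prop:noloop}
If the game is tangentially symmetric and integrable, no positive path is
closed.
\end{proposition}
\begin{proof}
The set $X\setminus Z$ need not be simply connected, so we pass to a
quotient. Let $M=\{g_1\neq0\}$ and $\pi(x)=(u_1(x),x_{-1})$. Then $\pi$ is
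an analytic submersion of $M$ onto an open set
$Y\subseteq\R\times X_{-1}$. Over each point of the convex set $X_{-1}$,
the slice of $Y$ is a non-empty interval. A partition of unity gives a
continuous section, onto which $Y$ deformation retracts. So $Y$ is
contractible.

The fibres of $\pi$ are indifference sets of player 1. They are connected
and tangent to $L$. The flows of her indifference fields preserve both
$\pi$ and $L$, and they act transitively on each fibre. Hence $d\pi(L)$ is
a well-defined hyperplane field on $Y$. Locally it is the pullback of $L$
under an analytic section of $\pi$, so it defines an analytic foliation.

Suppose that there is a closed positive path. We round its corners and
perturb it into $M$, which is possible because $\{g_1=0\}$ has codimension
at least two. Its image under $\pi$ is a closed curve transverse to the
foliation of $Y$. Since $\dim Y\geq3$, a further perturbation makes it
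embedded. This contradicts Haefliger's theorem.
\end{proof}

\subsection{The Characterization}

We can now prove our main result.

\begin{proposition}[Characterization]\label{prop:main}
For a regular analytic game with all $d_i\geq2$, the following are
equivalent.
\begin{enumerate}
\item The game has an ordinal potential.
\item The game has no improvement cycle.
\item The game is tangentially symmetric and integrable.
\end{enumerate}
If all $d_i\geq3$, they are also equivalent to each of the following.
\begin{enumerate}
\setcounter{enumi}{3}
\item The game has no improvement cycle with at most $4n$ moves.
\item The game is tangentially symmetric.
\end{enumerate}
\end{proposition}
\begin{proof}
The implications $1\Rightarrow2\Rightarrow4$ are immediate.
Proposition~\ref{prop:short} gives $4\Rightarrow5$, and together with
Proposition~\ref{prop:frob} it gives $2\Rightarrow3$. If all $d_i\geq3$
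and 5 holds, then $\theta\wedge d\theta=0$ on a dense set by
Propositions~\ref{prop:rank} and \ref{prop:auto}. By continuity, 3 holds.

It remains to prove $3\Rightarrow1$. For $x,y\notin Z$, write $x\prec y$
if a positive path leads from $x$ to $y$. This relation is transitive, and
it is irreflexive by Proposition~\ref{prop:noloop}. By
Proposition~\ref{prop:extend}, $X\setminus Z$ is covered by coordinate
cubes in which $\theta$ is a positive multiple of $dt$ for one coordinate
$t$. In such a cube, straight segments show that
\begin{equation}\label{eq:cube}
t(x)<t(y)\quad\Longrightarrow\quad x\prec y.
\end{equation}
Let $I(y)=\{x:x\prec y\}$. Applying \eqref{eq:cube} near the start of a
positive path shows that $I(y)$ is open. Applying it near the end shows
that $I(y)$ is locally constant, and hence constant, as $y$ moves along a
leaf. With $\mu$ the standard Gaussian measure on $\R^N$, we define
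\[
P(y)=\mu(I(y))\quad(y\notin Z),\qquad P(y)=2\quad(y\in Z).
\]
If $x\prec y$, then $I(x)\subseteq I(y)$. By \eqref{eq:cube}, the set
$\{z:x\prec z\prec y\}\subseteq I(y)$ has non-empty interior, and by
irreflexivity it is disjoint from $I(x)$. Thus $P(x)<P(y)$.

Fix $i$ and $x_{-i}$, and let $x^*$ be the profile at which $i$ plays her
best reply. Every other indifference set of $i$ is connected and tangent
to $L$, so it lies in a leaf. Away from $x^*$ we therefore have
$P=F(u_i)$ for a function $F$ on an open interval. Gradient curves of
$u_i(\cdot,x_{-i})$ are positive paths, since $\theta$ takes the value
$w_i|g_i|^2$ on their velocity. So $F$ is strictly increasing near each
point, and hence on the whole interval.

Finally, $P(x^*)$ exceeds all values of $F$. This is clear if $x^*\in Z$.
Otherwise, take a cube around $x^*$ and a gradient curve that converges to
$x^*$ inside it. The coordinate $t$ increases strictly along this curve,
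so its points $x$ satisfy $x\prec x^*$ by \eqref{eq:cube}. Their payoffs
tend to $u_i(x^*)$, and the claim follows because $F$ is increasing. Thus
$P$ is an ordinal potential.
\end{proof}

A \emph{generalized} ordinal potential is only required to increase along
improving moves \cite{MS}. Its existence lies between 1 and 2, so
Proposition~\ref{prop:main} characterizes it as well.

Best replies are not needed if the ranks along $G$ are at least four. In
that case (R1) can be weakened to the requirement that indifference sets
be connected and that $A_{ii}$ be negative definite wherever $g_i=0$. A
critical point is then alone in its indifference set, and so it is the
unique maximizer. Proposition~\ref{prop:rank} is immediate, the case
$d_j=2$ does not occur, and the rest of the proof is unchanged. This
version covers payoffs that are linear in the player's own strategy.

\begin{example}
A regular game with quadratic payoffs and all $d_i\geq3$ has an ordinal
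potential only if it has a weighted one. Indeed, \eqref{eq:S} implies that
$E_{ij}=w_iA_{ij}-w_jA_{ji}^\top$ has rank at most two. Along an edge,
$w_j/w_i$ is thus a root of a fixed non-zero cubic polynomial. As $\Omega$
is connected, the weights are constant. For any $i\neq j$, we have
$E_{ij}T_j\subseteq\R g_i$. So $E_{ij}T_j=0$ on the dense set where $g_i$
is outside the range of $E_{ij}$. These hyperplanes $T_j$ span
$\R^{d_j}$. Hence $E_{ij}=0$, which is the vector form of \eqref{eq:MS}.
\end{example}

\section{Limits of Derivative Tests}

To show that the remaining cases have no characterization like
\eqref{eq:MS}, we need to say what such a characterization is.

\begin{definition}[Derivative Test]
The \emph{$k$-jet} of a game at $x$ consists of $x$ and the derivatives of
all payoffs at $x$ of orders $0,\dots,k$. A \emph{test of order $k$} is an
arbitrary set of $k$-jets. A game \emph{passes} the test if its $k$-jet at
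every profile belongs to this set.
\end{definition}
For given weights, \eqref{eq:MS} is a test of order two. So is tangential
symmetry, and adding integrability gives a test of order three.

\subsection{Scalar Strategies}

When $d_i=1$, an indifference set consists of two separate points.
Derivatives at one of them do not locate the other, and the following
construction exploits this.

\begin{proposition}\label{prop:scalar}
Let $d_1=1$, let $n\geq2$, $d_2,\dots,d_n$ and $k\geq1$ be arbitrary, and
let $X=\R^N$. There is a regular analytic game with an improvement cycle
such that each of its $k$-jets is also a $k$-jet of a regular analytic
game with an ordinal potential. Hence no test of finite order
characterizes ordinal, or generalized ordinal, potentials among regular
analytic games on $X$.
\end{proposition}
\begin{proof}
Let $Q=-\sum_i|x_i|^2+\sum_{i<n}x_i\cdot x_{i+1}$, where the shorter
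vector in each product is padded with zeros. Let $y$ be the first
coordinate of $x_2$ and $s=x_1-y/2$. Then $Q+s^2$ does not depend on
$x_1$. For an analytic function $\psi$, let $\Gamma_\psi$ be the game
\[
u_1=-s^2-\epsilon\,\psi(s)\sin^2y,\qquad u_j=Q\quad(j\geq2).
\]
If $|\psi'|,|\psi''|\leq C$ and $0<\epsilon\leq1/(2C)$, then
$\partial^2u_1/\partial x_1^2\leq-1$ and
$\partial^2u_1/\partial x_1\partial y>0$. So $\Gamma_\psi$ is regular,
with $G$ a path. If $\psi$ is also even, then $u_1$ is a strictly
decreasing function of $|s|$ for fixed $x_{-1}$, and $Q$ is an ordinal
potential.

We take the odd function $\psi(s)=\sin^{2k+1}s$. For each $\sigma\in\R$ we
construct an even function $\psi_\sigma$ with the same derivatives at
$\sigma$ up to order $k$. If $\sin\sigma=0$, let $\psi_\sigma=0$.
Otherwise $\psi(s)=\pm H(\cos s)$ near $\sigma$, where
$H(c)=(1-c^2)^{k+1/2}$. Let $\psi_\sigma(s)=\pm H_\sigma(\cos s)$, where
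$H_\sigma$ is the Taylor polynomial of $H$ of degree $k$ at $\cos\sigma$.
The derivatives of $H$ up to order $k$ are bounded on $(-1,1)$, so one
constant $C$ serves for $\psi$ and all $\psi_\sigma$. Fix $\epsilon$
accordingly. At every profile with $s=\sigma$, the game $\Gamma_\psi$ has
the same $k$-jet as the ordinal potential game $\Gamma_{\psi_\sigma}$.

Set all coordinates other than $(x_1,y)$ to zero. For small $\eta>0$,
consider
\begin{align*}
(1-\eta,0)&\to(1-\eta,1-2\eta)\to(-4\eta,1-2\eta)\to(-4\eta,-1-\eta)\\
&\to(-1,-1-\eta)\to(-1,0)\to(1-\eta,0).
\end{align*}
Each move of player 2 reduces $|y-x_1/2|$ by $\eta$ and so raises $Q$. The
last move reduces $|s|$ at $y=0$ and so raises $u_1$. As $\eta\to0$, the
other two moves of player 1 take $s$ from $1/2$ to $-1/2$ at $y=\pm1$.
Their gains in $\Gamma_\psi$ tend to $2\epsilon\,\psi(1/2)\sin^21>0$. So
this is an improvement cycle of $\Gamma_\psi$.
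\end{proof}

\subsection{Smooth Payoffs}

Haefliger's theorem fails for smooth foliations. This failure can be
realized by a game, so analyticity cannot be dropped from
Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:smooth}
For every $d\geq2$, there is a regular smooth game on $\R^d\times\R^d$
that has an improvement cycle, but coincides near each profile with a
regular game on $\R^d\times\R^d$ that has a smooth ordinal potential.
\end{proposition}
\begin{proof}
Write profiles as $(x,y)$. Let $K$ be the unit circle in the plane of the
first two coordinates, and let $\varphi$ be the polar angle of the
projection to this plane. For a small $\delta\in(0,1/16)$, choose a smooth
$f:\R^d\to[0,\delta]$ that equals $\delta$ on $K$, is supported within
distance $1/4$ of $K$, and satisfies $\|D^2f\|\leq1$. Let
$Q=f(y)-|x-y|^2$. On $\{Q>0\}$, the point $y$ is within $1/4$ of both $K$
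and $x$. So the relative angle
$\rho=\varphi(y)-\varphi(x)\in(-\pi/4,\pi/4)$ is well defined and smooth
there.

Let $\Phi_t$ be the flow of a smooth non-negative vector field on $\R$
that vanishes outside $(\delta/4,2\delta)$ and is positive on
$[\delta/2,\delta]$. We define
\[
u_1=Q,\qquad
u_2=\Phi_{\epsilon\rho}(Q)\ \text{ on }\{Q>0\},\qquad
u_2=Q\ \text{ elsewhere}.
\]
The difference $u_2-Q$ is smooth, is supported in the compact set
$\{Q\geq\delta/4\}$, and tends to zero in $C^2$ as $\epsilon\to0$. So the
game is regular for small $\epsilon>0$.

For each of the four open coordinate half-planes, choose a smooth function
$\tilde\varphi:\R^d\to\R$ that is a branch of $\varphi$ over the part of
this half-plane with radius greater than $1/4$. For small $\epsilon$, the
four games with payoffs $Q$ and
$\tilde u_2=\Phi_{\epsilon(\tilde\varphi(y)-\tilde\varphi(x))}(Q)$ are
regular for the same reason. Since every $\Phi_t$ is strictly increasing,
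each of them has the ordinal potential
\[
\Phi_{\epsilon\tilde\varphi(y)}(Q)
=\Phi_{\epsilon\tilde\varphi(x)}(\tilde u_2).
\]
Two directions less than $\pi/4$ apart lie in a common half-plane. Hence
our game coincides with one of these four near every profile.

On $K\times K$ we have $Q=\delta-4\sin^2(\rho/2)$. Choose an integer
$m\geq5$ such that $Q>\delta/2$ at $\rho=\pm\pi/m$. Then $u_2$ is larger
at $\rho=\pi/m$ than at $\rho=-\pi/m$. Start on $K\times K$ at
$\rho=\eta-\pi/m$, and let players 2 and 1 alternately advance by the
angle $2\pi/m$. For small $\eta>0$, player 2 gains by continuity, and
player 1 gains because her move reduces $|\rho|$. After $2m$ moves, both
are back at the start.
\end{proof}

\section{Conclusions}

Reading an ordinal potential as a function to which all marginal payoffs
are faithful leads to a test on cross-derivatives along indifference
directions. For regular analytic games, this settles the question of
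Monderer and Shapley in every dimension. Second derivatives decide it when
all strategies have at least three coordinates, and third derivatives
decide it when all have at least two. A single scalar strategy rules out
every test of finite order, so the answer in the original setting of
intervals is negative.

Our positive results do not cover interaction of lower rank than (R2)
requires, or strategy sets that include their boundary. We also do not
claim that the global potential is continuous. It would be interesting to
know when a continuous or a smooth one can be chosen.

\end{document}
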